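# ARTIFICIAL-NOISE-AIDED BEAMFORMING NEEDS LARGE SEMIDEFINITE CONSTRAINTS: LOWER BOUNDS FOR EXACT AND APPROXIMATE CONIC FORMULATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies minimum-power beamforming from an $N$-antenna transmitter (Alice) to a legitimate receiver (Bob) in the presence of $M$ unauthorized receivers (Eves). The channels are known, and Bob's signal-to-interference-plus-noise ratio (SINR) target exceeds the Eves' SINR limit. Without artificial noise (AN), the design is a second-order cone program (SOCP). With optimized AN, Liao, Chang, Ma and Chi solved it by a semidefinite program (SDP) with blocks of order $N$. We ask whether a simpler conic program exists, allowing arbitrary dependence on the channels and affine dependence on the Eves' noise powers.

We prove that every exact formulation needs a block of order at least $N-1$. This holds for an explicit linear-array scenario with $2N-3$ Eves, and with high probability for Rayleigh channels when $M/N^2$ is large. We then construct channels with $M=N$ on which every polynomial-size SOCP misses the optimum power by $\Omega(\log N/\log\log N)$ dB for some noise powers. For fixed SINR targets, isotropic AN gives an SOCP that loses $O(\log N)$ dB, so the bound is tight in dB up to a $\log\log N$ factor.

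***Index Terms***— Transmit beamforming, artificial noise, SDP relaxation, second-order cone programming, extension complexity

## 1. INTRODUCTION

This paper examines the computational price of shaping AN. Goel and Negi [2] spread AN uniformly over the null space of Bob's channel. Liao, Chang, Ma and Chi [1] instead optimized the AN covariance together with the beamformer, and proved that SDP relaxation is exact when Bob's channel is known. The approach was developed further in [3, 4]. It replaces the SOCP of the no-AN design by a more expensive SDP. In [1] it is remarked, without proof, that the AN-aided problem has no convex reformulation like that of the no-AN problem. Establishing this requires ruling out auxiliary variables as well, and it would still leave open whether a small SOCP can come within a few dB of the optimum.

Such questions belong to the theory of extended formulations [5, 6]. Fawzi [7] and Averkov [8] showed that the positive semidefinite (PSD) cone cannot be described with smaller PSD cones. Approximation lower bounds are known for a particular spectrahedron [9] and for the PSD cone itself [10, 11]. They do not directly cover beamforming, where only $M$ noise powers vary and error is measured relative to total power. Kothari, Meka and Raghavendra [12] lifted Sherali–Adams gaps to general linear programs. Their reduction places a hard instance on a small fraction of the coordinates. Since Alice pays for power on every antenna, this would dilute the gap. The recent exponential bounds in [13, 14] hold for SDPs as well, whereas our problem has a small SDP.

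This paper gives two lower bounds for the formulations defined in Sec. 2. The first (Propositions 1 and 2) shows that, for the array and Rayleigh channels described above, the block order in [1] can be lowered by at most one. It applies Averkov's method to a face of the power–noise region. The second (Proposition 3) is the main result. For every constant $C$ there are $c>0$ and channels with $M=N$ large on which accuracy $C$ requires either a block of order above $N^c$ or at least $\exp(N^c)$ blocks. For polynomial-size SOCPs, the worst-case loss is a factor $N^{\Omega(1/\log\log N)}$. The main ingredient is a lifting argument that fills all coordinates with copies of a hard instance, so that the gap survives and can be amplified by tensor products. No complexity assumption is used.

## 2. SIGNAL MODEL AND PROBLEM STATEMENT

Alice transmits a unit-variance symbol along $\mathbf w\in\mathbb C^N$ and adds AN with covariance $\boldsymbol\Sigma\succeq\mathbf 0$. The single-antenna receivers have channels $\mathbf h$ (Bob) and $\mathbf g_1,\dots,\mathbf g_M$ (Eves). By scaling, we take $\|\mathbf h\|=1$ and Bob's noise power to be one. Let $\mathbf s>\mathbf 0$ collect the Eves' noise powers, and fix SINR targets $\gamma_b>\gamma_e>0$. The design of [1] is

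$$
\begin{aligned}
P(\mathbf s)=\min_{\mathbf w,\ \boldsymbol\Sigma\succeq\mathbf 0}\ &\|\mathbf w\|^2+\operatorname{Tr}\boldsymbol\Sigma\\
\text{s.t. }\ &d_0:=|\mathbf h^H\mathbf w|^2-\gamma_b(\mathbf h^H\boldsymbol\Sigma\mathbf h+1)\ge0,\\
&d_m:=\gamma_e(\mathbf g_m^H\boldsymbol\Sigma\mathbf g_m+s_m)-|\mathbf g_m^H\mathbf w|^2\ge0,\quad m=1,\dots,M.
\end{aligned}\tag{1}
$$

A *formulation with $R$ blocks of order at most $b$* is a set

$$
K=\{(\mathbf s,p):\ \exists\,\boldsymbol\xi\ \text{ with }\ \mathbf L_j(\mathbf s,p,\boldsymbol\xi)\succeq\mathbf 0,\ j=1,\dots,R\},
$$

where the $\mathbf L_j$ are affine Hermitian matrix functions of order at most $b$. The constraints $\mathbf s\ge\mathbf 0$ are among the blocks. Auxiliary variables and linear equations are free of charge, and all coefficients may depend arbitrarily on the channels and targets. For $C\ge1$, the formulation is *$C$-accurate* if, for all $\mathbf s>\mathbf 0$,

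$$
p\ge C\,P(\mathbf s)\ \Longrightarrow\ (\mathbf s,p)\in K\ \Longrightarrow\ p\ge P(\mathbf s).\tag{2}
$$

It is *exact* if $C=1$.

An SOCP of total cone dimension $D$ has $b=2$ and $R=O(D)$. In particular, the no-AN design [1, eq. (5)] has an exact formulation with $b=2$ and $R=O(N+M)$. For (1), Proposition 1 of [1] gives an exact formulation with $b=N$ and $R=O(M)$.

We use two standard tools. First, for $\lambda\ge0$ and $\boldsymbol\mu\ge\mathbf 0$, put

$$
\mathbf G=\sum_m\mu_m\mathbf g_m\mathbf g_m^H,\qquad \mathbf Y=\mathbf I+\mathbf G-\lambda\mathbf h\mathbf h^H,\qquad \mathbf Z=\mathbf I-\gamma_e\mathbf G+\lambda\gamma_b\mathbf h\mathbf h^H .
$$

If $(\mathbf w,\boldsymbol\Sigma)$ has power $p_0$, direct expansion gives

$$
\ell(\mathbf s,p):=p+\gamma_e\boldsymbol\mu^T\mathbf s-\lambda\gamma_b
=(p-p_0)+\mathbf w^H\mathbf Y\mathbf w+\operatorname{Tr}(\mathbf Z\boldsymbol\Sigma)+\lambda d_0+\sum_m\mu_md_m.\tag{3}
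$$

Hence, if $\mathbf Y,\mathbf Z\succeq\mathbf 0$, then $\ell\ge0$ on $K\cap\{\mathbf s>\mathbf 0\}$.

The second tool is the factorization principle of [5, 6]. Let $H$ be an affine subspace, let the points $\mathbf k_x$ lie in $K\cap H\cap\{\mathbf s>\mathbf 0\}$, and let the affine functions $\ell_y$ be nonnegative on that set. Then there are PSD matrices of order at most $b$ such that

$$
\ell_y(\mathbf k_x)=\sum_{j=0}^R\operatorname{Tr}\big(\mathbf A_j(x)\mathbf B_j(y)\big).\tag{4}
$$

Indeed, $\ell_y\ge0$ on all of $K\cap H$ by convexity. Restrict $(\mathbf s,p,\boldsymbol\xi)$ to the affine hull of the feasible points lying over $H$, and compress each $\mathbf L_j$ to its range at a relative interior point. The resulting system is strictly feasible. Conic duality then writes $\ell_y$ as $\sum_j\operatorname{Tr}(\mathbf L_j\mathbf B_j(y))$ plus a nonnegative constant, which supplies the term $j=0$.

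## 3. LOWER BOUND FOR EXACT FORMULATIONS

### 3.1. Block Order Condition

Let $N\ge3$, and let $\mathbf v(\theta)=N^{-1/2}[1,e^{\mathrm i\theta},\dots,e^{\mathrm i(N-1)\theta}]^T$ be the steering vector of a uniform linear array (ULA). We seek to show that exactness forces $b\ge N-1$ under the following conditions.

**(A)** $\sum_m\mu_m\mathbf g_m\mathbf g_m^H=\mathbf I/\gamma_e$ for some $\boldsymbol\mu>\mathbf 0$, and $\mathbf g_m^H\mathbf h\ne0$ for all $m$.

**(B)** Either the matrices $\mathbf g_m\mathbf g_m^H$ span all Hermitian matrices, or $M\ge2N-3$ and $\mathbf h=\mathbf v(\theta_0)$, $\mathbf g_m=\mathbf v(\theta_m)$ with $\theta_0,\dots,\theta_M$ distinct modulo $2\pi$.

In the first case of (B), choose orthonormal coordinates in which $\mathbf h=\mathbf v(\theta_0)$. In both cases there are real numbers $c_m(\theta)$ with

$$
\mathbf v(\theta)^H\boldsymbol\Sigma\mathbf v(\theta)=\sum_mc_m(\theta)\,\mathbf g_m^H\boldsymbol\Sigma\mathbf g_m\qquad\text{whenever }\boldsymbol\Sigma\succeq\mathbf 0,\ \boldsymbol\Sigma\mathbf h=\mathbf 0.\tag{5}
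$$

The first case is immediate. In the second, the left side is a trigonometric polynomial of degree at most $N-1$ with a double zero at $\theta_0$. Such polynomials are determined linearly by their values at $2N-3$ other points.

Use $\boldsymbol\mu$ from (A) and $\lambda=1+1/\gamma_e$ in (3). Then $\mathbf Y=\lambda(\mathbf I-\mathbf h\mathbf h^H)$ and $\mathbf Z=\lambda\gamma_b\mathbf h\mathbf h^H$. Let $H=\{\ell=0\}$. At a point of $K\cap H$ with $\mathbf s>\mathbf 0$, there is a feasible design of power at most $p$, and all terms on the right of (3) vanish. Thus, up to a phase,

$$
\mathbf w=\sqrt{\gamma_b}\,\mathbf h,\qquad\boldsymbol\Sigma\mathbf h=\mathbf 0,\qquad s_m=s_m^0-\mathbf g_m^H\boldsymbol\Sigma\mathbf g_m,\tag{6}
$$

where $s_m^0=\gamma_b|\mathbf g_m^H\mathbf h|^2/\gamma_e>0$. Conversely, if $K$ is exact, every sufficiently small $\boldsymbol\Sigma\succeq\mathbf 0$ with $\boldsymbol\Sigma\mathbf h=\mathbf 0$ gives such a point. By (5), the affine function $\ell_\theta=\sum_mc_m(\theta)(s_m^0-s_m)$ equals $\mathbf v(\theta)^H\boldsymbol\Sigma\mathbf v(\theta)\ge0$ at these points.

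Take a countably infinite set $\Theta$ of angles, distinct from each other and from $\theta_0$ modulo $2\pi$. For $T\subset\Theta$ with $|T|=N-2$, choose a small nonzero $\mathbf x_T$ orthogonal to $\mathbf h$ and to $\mathbf v(\theta)$ for all $\theta\in T$. Let $\mathbf k_T$ be the point given by $\boldsymbol\Sigma=\mathbf x_T\mathbf x_T^H$. Any $N$ distinct steering vectors are linearly independent, so

$$
\ell_\theta(\mathbf k_T)=0\iff\theta\in T.\tag{7}
$$

Suppose that $b\le N-2$, and apply (4). We follow Averkov's argument [8]. For finite $T\subset\Theta$, let $U_j(T)$ be the sum of the ranges of $\mathbf B_j(\theta)$ over $\theta\in T$. By Ramsey's theorem, we may pass to an infinite subset of $\Theta$ on which, for every $j$ and $|T|\le N-1$, the dimension of $U_j(T)$ depends only on $|T|$.

For each $j$, these $N$ dimensions form a nondecreasing sequence in $\{0,\dots,N-2\}$, so two consecutive ones agree. It follows that $U_j(\{\theta\})\subset U_j(T)$ whenever $|T|=N-2$ and $\theta\notin T$. By (4) and (7), $\mathbf A_j(T)$ annihilates $U_j(T)$. Hence $\ell_\theta(\mathbf k_T)=0$ also for $\theta\notin T$, contradicting (7). We have proved the following.

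**Proposition 1** *Let $N\ge3$ and $\gamma_b>\gamma_e>0$. Under (A) and (B), every exact formulation of (1) has a block of order at least $N-1$. In particular, no exact SOCP formulation exists when $N\ge4$.*

### 3.2. ULA and Rayleigh Channels

For the ULA, take $M\ge2N-3$ and $\theta_m=2\pi m/M$. Then $\sum_m\mathbf g_m\mathbf g_m^H=(M/N)\mathbf I$, so (A) and (B) hold for all but finitely many $\theta_0\in[0,2\pi)$.

Next let the $\mathbf g_m$ be i.i.d. $\mathcal{CN}(\mathbf 0,\mathbf I)$, with $M\ge d:=N^2$. Almost surely, (B) holds and $\mathbf g_m^H\mathbf h\neq0$ for all $m$. Condition (A) then holds if $\mathbf I$ is interior to the cone generated by the $\mathbf g_m\mathbf g_m^H$. If it is not, the dual cone $\{\mathbf Q:\mathbf g_m^H\mathbf Q\mathbf g_m\ge0\ \forall m\}$ has an extreme ray with $\operatorname{Tr}\mathbf Q\le0$. This ray is determined, up to sign, by $d-1$ of the channels.

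For fixed $\mathbf Q\neq\mathbf 0$, the variable $X=\mathbf g^H\mathbf Q\mathbf g-\operatorname{Tr}\mathbf Q$ is a weighted sum of independent centered exponentials. If its variance is $\tau^2$, then $\mathrm EX^4\le9\tau^4$, and Hölder's inequality gives $\mathrm E|X|\ge\tau/3$. Therefore

$$
\tau/6\le\mathrm E\max(-X,0)\le\tau\Pr(X<0)^{1/2}.
$$

When $\operatorname{Tr}\mathbf Q\le0$, each remaining channel thus satisfies $\mathbf g^H\mathbf Q\mathbf g\ge0$ with probability at most $35/36$. A union bound yields the next statement.

**Proposition 2** *Let $N\ge3$ and $\gamma_b>\gamma_e>0$. The conclusion of Proposition 1 holds for a ULA with $M\ge2N-3$ Eves equally spaced in $\theta$, for all but finitely many directions of Bob. For fixed $\mathbf h$ and $M\ge N^2$ i.i.d. Rayleigh Eves, it fails with probability at most*

$$
2\binom{M}{N^2-1}(35/36)^{M-N^2+1},
$$

*which is $e^{-\Omega(M)}$ once $M/N^2$ exceeds an absolute constant.*

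## 4. LOWER BOUND FOR APPROXIMATE FORMULATIONS

We construct a linear functional that is almost nonnegative on each term of (4). We then construct channels for which it is substantially negative on the sum.

### 4.1. A Test Functional

A *$2t$-local distribution* on a finite set $I$ assigns a distribution on $\{\pm1\}^U$ to each $U\subset I$ with $|U|\le2t$, consistently under marginalization. It defines an expectation $\tilde{\mathrm E}$ on polynomials of degree at most $2t$. Fix an integer $t\ge2$ and such a distribution with $\tilde{\mathrm E}z_i=0$ for all $i$. Put

$$
q=(25t)^6,\qquad V=I\times[q],\qquad\delta=e^{-t}.
$$

A *labeling* is a map $\pi:V\to[q]$ such that each $\pi(i,\cdot)$ is a permutation. Its label classes partition $V$ into $q$ copies of $I$. Placing independent copies of the local distribution on these classes gives a $2t$-local distribution $\tilde{\mathrm E}_\pi$ on $V$. Write $\chi_A(z)=\prod_{v\in A}z_v$. Set $\varphi_\pi(A)=\tilde{\mathrm E}_\pi\chi_A$ for $|A|\le2t$, and $\varphi_\pi(A)=0$ otherwise.

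Let $x,\sigma\in\{\pm1\}^V$ and $\pi$ be independent and uniform, and write $y=(\pi,\sigma)$. Define

$$
\Lambda(S)=\mathrm E\Big[S(x,y)\sum_{A\subset V}\varphi_\pi(A)\chi_A(x)\chi_A(\sigma)\Big].
$$

If $S=Q_\pi(z)$, where $z_v=\sigma_vx_v$ and $\deg Q_\pi\le2t$, orthogonality gives

$$
\Lambda(S)=\mathrm E_\pi\tilde{\mathrm E}_\pi Q_\pi.\tag{8}
$$

For a product $r(x)f(y)$, let hats denote Fourier coefficients in $x$ and in $\sigma$. Since $|\varphi_\pi|\le1$, Parseval's identity gives

$$
\Lambda(rf)=\mathrm E_\pi\sum_A\varphi_\pi(A)\hat r(A)\hat f_\pi(A),\qquad|\Lambda(rf)|\le\|r\|_2\|f\|_2.\tag{9}
$$

We seek to prove that

$$
\Lambda(rf)\ge-3e^{-t/2}\qquad\text{for all }r(x),\,f(y)\text{ with values in }[0,1].\tag{10}
$$

The decomposition below follows the density-restoring idea of [12, 15]. The use of hypercontractivity against signed matchings comes from [16], and related combinations of these ideas appear in [17].

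*Step 1: decomposition.* A *restriction* $\rho$ is an event of positive probability that fixes $(\pi(v),\sigma_v)$ for all $v$ in some set $F\subset V$. If $\mathrm Ef\ge\delta$, choose $\rho$ to maximize $e^{-|F|}\mathrm E[f\mid\rho]$, and put $\alpha=\mathrm E[f\mid\rho]$. Comparison with the empty restriction gives $1\ge\alpha\ge e^{|F|}\delta$. Hence $\alpha\ge\delta$ and $|F|\le t$. We will show that

$$
\Lambda(r\,f\mathbf 1_\rho)\ge-2\delta\,\mathrm E[f\mathbf 1_\rho].\tag{11}
$$

Granting this, replace $f$ by $f(1-\mathbf 1_\rho)$ and repeat until the mean is below $\delta$. The process terminates because the support shrinks. The removed pieces contribute at least $-2\delta$ in total, and the remainder contributes at least $-\sqrt\delta$ by (9). This gives (10).

In the next two steps, $\pi$ and $\sigma$ are conditioned on $\rho$, and $\hat f_\pi$ refers to the free signs. Let $\alpha_\pi=\hat f_\pi(\emptyset)$, so that $\mathrm E_\pi\alpha_\pi=\alpha$.

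*Step 2: few sets are paired.* Let $A\subset V\setminus F$ have size $j\le2t$. Say that $\pi$ *pairs* $A$ if every element of $A$ shares its label with another element of $A\cup F$.

Order $A$, and call an element *new* if its label occurs neither on $F$ nor earlier in $A$. In a paired set, at most $j/2$ elements are new. Every other element has at most $3t$ possible labels. Thus at most $2^jq^{j/2}(3t)^j$ label assignments pair $A$.

Each assignment has probability at most $(q-3t)^{-j}\le(2/q)^j$. By maximality of $\rho$, the conditional mean of $f$ given that assignment is at most $e^j\alpha$. Therefore

$$
\mathrm E_\pi\big[(\alpha_\pi+\delta)\mathbf 1\{\pi\text{ pairs }A\}\big]\le(\alpha+\delta)\Big(\frac{12et}{\sqrt q}\Big)^j\le(\alpha+\delta)(20t)^{-2j}.\tag{12}
$$

*Step 3: Fourier estimate.* The Bonami inequality [18, Ch. 9] implies $\sum_{|A|=j}\hat u(A)^2\le t^j\|u\|_{1+1/t}^2$ for every function $u$ on a Boolean cube. If $0\le u\le1$ has mean $\beta$, then $\|u\|_{1+1/t}\le(\beta+\delta)^{t/(t+1)}\le e(\beta+\delta)$. Hence

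$$
\Big(\sum_{|A|=j}\hat u(A)^2\Big)^{1/2}\le e\,t^{j/2}(\beta+\delta).\tag{13}
$$

For $\zeta\in\{\pm1\}^F$, let $r_\zeta$ be $r$ with $x_F=\zeta$, and let $\beta_\zeta$ be its mean. Apply (13) to $f_\pi$, then Cauchy–Schwarz and (12), and finally (13) to $r_\zeta$. For $1\le j\le2t$ this gives

$$
\begin{aligned}
\mathrm E_\pi\sum_{\substack{|A|=j\\\pi\text{ pairs }A}}|\hat r_\zeta(A)\hat f_\pi(A)|
&\le e\,t^{j/2}\,\mathrm E_\pi\Big[(\alpha_\pi+\delta)\Big(\sum_{\substack{|A|=j\\\pi\text{ pairs }A}}\hat r_\zeta(A)^2\Big)^{1/2}\Big]\\
&\le e^2(\alpha+\delta)(\beta_\zeta+\delta)20^{-j}\ \le\ 15\,\alpha(\beta_\zeta+\delta)20^{-j}.
\end{aligned}\tag{14}
$$

Splitting each set in (9) into its parts inside and outside $F$, we obtain

$$
\Lambda(r\,f\mathbf 1_\rho)=\Pr(\rho)\,\mathrm E_\zeta\mathrm E_\pi\sum_{A\subset V\setminus F}\psi(A)\hat r_\zeta(A)\hat f_\pi(A),\tag{15}
$$

where

$$
\psi(A)=\sum_{A_0\subset F}\varphi_\pi(A\cup A_0)\chi_{A_0}(\zeta)\chi_{A_0}(\sigma).
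$$

These coefficients have three properties.

- We have $\psi(A)=0$ unless $|A|\le2t$ and $\pi$ pairs $A$, because a variable that is alone in its label class has mean zero.
- We always have $|\psi(A)|\le2^t$.
- If $|A|\le t$, then $|A\cup F|\le2t$, so $\psi(A)=\tilde{\mathrm E}_\pi[\chi_A\prod_{v\in F}(1+\zeta_v\sigma_vz_v)]$ is a true expectation. Hence $|\psi(A)|\le\psi(\emptyset)=:\psi_\zeta$. Given $\rho$, the number $\psi_\zeta$ depends only on $\zeta$, and $\mathrm E_\zeta\psi_\zeta=1$.

Fix $\zeta$. By (14), the sets with $|A|\le t$ contribute to the inner expectation in (15) at least

$$
\psi_\zeta\,\alpha\Big(\beta_\zeta-\tfrac{15}{19}(\beta_\zeta+\delta)\Big)\ge-\psi_\zeta\,\alpha\delta .
$$

The larger sets contribute at most $2^t\cdot\frac{30}{19}\alpha\,20^{-t}\le\alpha\delta$ in absolute value. Averaging over $\zeta$ proves (11), and hence (10).

### 4.2. Extension to Semidefinite Blocks

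Let $\mathbf A(x)$ and $\mathbf B(y)$ be PSD of order at most $b$, with $\operatorname{Tr}(\mathbf A(x)\mathbf B(y))\le1$ for all $x,y$. We rescale and discretize, in the spirit of [19] and [11].

Compress both families to the sum of the ranges of the $\mathbf A(x)$. Let $\bar{\mathbf A}$ maximize the determinant over the convex hull of the $\mathbf A(x)$. First-order optimality gives $\operatorname{Tr}(\bar{\mathbf A}^{-1}\mathbf A(x))\le b$, while $\operatorname{Tr}(\bar{\mathbf A}\mathbf B(y))\le1$. After a congruence, we may therefore assume $\operatorname{Tr}\mathbf A(x)\le b$ and $\operatorname{Tr}\mathbf B(y)\le1$.

For $0<\varepsilon\le1$, the complex unit sphere has an $\varepsilon$-net with at most $(3/\varepsilon)^{2b}$ points. Rounding the eigenvectors of $\mathbf A(x)$ to this net gives

$$
\mathbf A'(x)=\sum_{\mathbf u}r_{\mathbf u}(x)\mathbf u\mathbf u^H,\qquad0\le r_{\mathbf u}\le b,\qquad\|\mathbf A(x)-\mathbf A'(x)\|_F\le2\varepsilon b .
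$$

Apply (10) to each product $r_{\mathbf u}(x)\,\mathbf u^H\mathbf B(y)\mathbf u/b$. For the error term, expand in an orthonormal basis of Hermitian matrices, and use (9) and Cauchy–Schwarz. The result is

$$
\Lambda(\operatorname{Tr}\mathbf A\mathbf B)\ge-3b(3/\varepsilon)^{2b}e^{-t/2}-2\varepsilon b .
$$

With $\varepsilon=3e^{-t/(4b+2)}$, the right side equals $-9be^{-t/(4b+2)}$. Consequently, if $S$ takes values in $[0,1]$, has a factorization of the form (4), and satisfies $\Lambda(S)\le-1$, then

$$
9b(R+1)\ge e^{t/(4b+2)}\ge e^{t/(6b)}.\tag{16}
$$

If this choice of $\varepsilon$ exceeds one, (16) holds trivially.

### 4.3. Channel Construction

We use two published results.

- Charikar, Makarychev and Makarychev [20] proved that for each $\epsilon>0$ there is $\eta>0$ with the following property. For all large $n$, some graph on at most $n$ vertices has an $\lfloor n^\eta\rfloor$-local distribution whose expected cut is at least $2-\epsilon$ times the maximum cut.
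- Goemans and Williamson [21] proved that every graph Laplacian $\mathbf L$ satisfies $0.878\max\{\operatorname{Tr}(\mathbf L\mathbf X):\mathbf X\succeq\mathbf 0,\ X_{ii}=1\}\le\max_{\mathbf z\in\{\pm1\}^n}\mathbf z^T\mathbf L\mathbf z$.

Take $\epsilon=1/4$, delete isolated vertices, and symmetrize the local distribution under $\mathbf z\mapsto-\mathbf z$. Since $1.75\cdot0.878>3/2$, SDP duality gives the following for each $t\ge2$. There are a graph on $n\le t^{O(1)}$ vertices with edge set $E$, a diagonal matrix $\boldsymbol\Delta\succ\mathbf 0$, and an unbiased $2t$-local distribution such that

$$
\mathbf L\preceq\boldsymbol\Delta,\qquad\tilde{\mathrm E}\,\mathbf z^T\mathbf L\mathbf z\ge\tfrac32\operatorname{Tr}\boldsymbol\Delta.\tag{17}
$$

Let $1\le k\le t$. Apply Sec. 4.1 to $I=[k]\times[n]$, carrying $k$ independent copies of this distribution. For $l\in[k]$, define a unit vector in $\mathbb R^{[n]\times[q]}$ by

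$$
\mathbf X_l(x)_{(i,a)}=\sqrt{\frac{\Delta_{ii}}{q\operatorname{Tr}\boldsymbol\Delta}}\;x_{(l,i,a)}.
$$

Given $y=(\pi,\sigma)$, a label $c$ and a vertex $i$, let $a$ be the index with $\pi(l,i,a)=c$. Put $\mathbf f_{l,c,i}=\sigma_{(l,i,a)}\Delta_{ii}^{-1/2}\mathbf e_{(i,a)}$, and define

$$
\mathbf G_l(y)=\sum_{c\in[q]}\ \sum_{\{i,i'\}\in E}(\mathbf f_{l,c,i}-\mathbf f_{l,c,i'})(\mathbf f_{l,c,i}-\mathbf f_{l,c,i'})^T .
$$

Up to a signed permutation, $\mathbf G_l$ is a direct sum of $q$ copies of $\boldsymbol\Delta^{-1/2}\mathbf L\boldsymbol\Delta^{-1/2}$. Hence $\mathbf 0\preceq\mathbf G_l\preceq\mathbf I$. Moreover,

$$
\mathbf X_l^T\mathbf G_l\mathbf X_l=\frac1{q\operatorname{Tr}\boldsymbol\Delta}\sum_{c\in[q]}\mathbf z_{l,c}^T\mathbf L\mathbf z_{l,c},
$$

where $\mathbf z_{l,c}$ collects the variables $z_v=\sigma_vx_v$ with first index $l$ and label $c$.

Set $\mathbf X_x=\bigotimes_l\mathbf X_l(x)$ and $\mathbf G_y=\bigotimes_l\mathbf G_l(y)$. The quantity $\mathbf X_x^T\mathbf G_y\mathbf X_x$ lies in $[0,1]$ and has degree at most $2k\le2t$ in $z$. By (8), (17) and independence across $l$,

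$$
\Lambda(\mathbf X_x^T\mathbf G_y\mathbf X_x)\ge(3/2)^k.\tag{18}
$$

All the difference vectors above belong to the set

$$
\{\pm\Delta_{ii}^{-1/2}\mathbf e_{(i,a)}\pm\Delta_{i'i'}^{-1/2}\mathbf e_{(i',a')}:\ \{i,i'\}\in E,\ a,a'\in[q]\},
$$

which has at most $2n^2q^2$ elements. Let $\mathbf u_1,\dots,\mathbf u_M$ be the normalized $k$-fold tensor products of these elements. This family is closed under negation. Splitting each weight equally between $\mathbf u$ and $-\mathbf u$, we can write

$$
\mathbf G_y=\sum_m\nu_m\mathbf u_m\mathbf u_m^T,\qquad\nu_m\ge0,\qquad\sum_m\nu_m\mathbf u_m=\mathbf 0,
$$

with weights depending on $y$. We choose the channels

$$
\mathbf h=\begin{bmatrix}1\\\mathbf 0\end{bmatrix},\qquad\mathbf g_m=\begin{bmatrix}1\\\mathbf u_m/\sqrt{2\gamma_e}\end{bmatrix}.\tag{19}
$$

Here $N=1+(nq)^k$ and $M\le(2n^2q^2)^k$, and both are at most $t^{c_0k}$ for an absolute constant $c_0$. Larger $N$ and $M$ are obtained by appending zero coordinates and repeating Eves.

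For each $x$, consider

$$
\mathbf w=\sqrt{\gamma_b}\,\mathbf h,\qquad\boldsymbol\Sigma=\gamma_b\operatorname{diag}(0,\mathbf X_x\mathbf X_x^T),\qquad s_m(x)=\frac{\gamma_b}{\gamma_e}\Big(1-\tfrac12(\mathbf u_m^T\mathbf X_x)^2\Big)>0 .
$$

This design is feasible for (1) and has power $2\gamma_b$. Hence a $C$-accurate formulation contains $\mathbf k_x=(\mathbf s(x),2C\gamma_b)$.

For each $y$, use $\mu_m=2\nu_m$ and $\lambda=1+2\bar\nu$ in (3), where $\bar\nu=\sum_m\nu_m$. Then

$$
\mathbf Y=\operatorname{diag}(0,\ \mathbf I+\mathbf G_y/\gamma_e),\qquad\mathbf Z=\operatorname{diag}\big(1+\gamma_b+2(\gamma_b-\gamma_e)\bar\nu,\ \mathbf I-\mathbf G_y\big)
$$

are both PSD. The resulting function $\ell_y$ is nonnegative on $K\cap\{\mathbf s>\mathbf 0\}$, and substitution gives

$$
S(x,y):=\frac{\ell_y(\mathbf k_x)}{\gamma_b(2C-1)}=1-\frac{\mathbf X_x^T\mathbf G_y\mathbf X_x}{2C-1}\in[0,1].
$$

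If $4C\le(3/2)^k$, then (18) gives $\Lambda(S)\le-1$. By (4), the bound (16) applies.

Two choices of parameters are of interest when $M=N$ is large. For constant $C$, fix $k$ with $(3/2)^k\ge4C$ and take $t=\lfloor N^{1/(c_0k)}\rfloor$. For a growing accuracy factor, fix $d\ge1$ and take $t=\lceil(\ln N)^{2d+1}\rceil$ and $k=\lfloor\ln N/(c_0\ln t)\rfloor$. We arrive at the main result.

**Proposition 3** *There is an absolute constant $c_0$ such that the following holds. Let $\gamma_b>\gamma_e>0$, let $t\ge2$ and $1\le k\le t$ be integers, and let $N,M\ge t^{c_0k}$. Then there are channels for which every $C$-accurate formulation of (1) with $C\le\frac14(3/2)^k$ satisfies*

$$
9b(R+1)\ge\exp\big(t/(6b)\big).
$$

*In particular:*

*(a) For each $C\ge1$ there is $c>0$ such that, for all large $N=M$, some channels force every $C$-accurate formulation with $b\le N^c$ to have $R\ge\exp(N^c)$.*

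*(b) For each $d\ge1$ there is $c>0$ such that, for all large $N=M$, some channels force every $C$-accurate formulation with $b\le(\ln N)^d$ and $R\le\exp((\ln N)^d)$ to have $C\ge N^{c/\ln\ln N}$. This includes all polynomial-size SOCPs.*

### 4.4. Comparison with Isotropic AN

To see how far Proposition 3(b) could be strengthened, let $\boldsymbol\Pi=\mathbf I-\mathbf h\mathbf h^H$ and restrict the AN to $\beta\boldsymbol\Pi$ with $\beta\ge0$, as in [2]. This gives the SOCP

$$
\|\mathbf w\|^2+(N-1)\beta\le p,\qquad\operatorname{Re}(\mathbf h^H\mathbf w)\ge\sqrt{\gamma_b},\qquad|\mathbf g_m^H\mathbf w|^2\le\gamma_e(\beta\|\boldsymbol\Pi\mathbf g_m\|^2+s_m).\tag{20}
$$

Every solution of (20) is feasible for (1). Conversely, let $(\mathbf w,\boldsymbol\Sigma)$ be feasible for (1) with power $p_0$. Put $\mathbf Q=\mathbf w\mathbf w^H-\gamma_e\boldsymbol\Sigma$ and $q_0=\mathbf h^H\mathbf Q\mathbf h$. Bob's constraint gives $q_0\ge\gamma_b$ and $q_0\ge(1-\gamma_e/\gamma_b)|\mathbf h^H\mathbf w|^2$.

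Define $\mathbf w'=\mathbf Q\mathbf h/\sqrt{q_0}$ and $\mathbf V=\mathbf w'\mathbf w'^H-\mathbf Q$. Then $\mathbf h^H\mathbf w'=\sqrt{q_0}$ and $\mathbf V\mathbf h=\mathbf 0$. Since $\mathbf Q$ has only one positive eigenvalue, its Schur complement $-\mathbf V$ is negative semidefinite. Bob's constraint also gives $\|\boldsymbol\Sigma\mathbf h\|^2\le\operatorname{Tr}(\boldsymbol\Sigma)|\mathbf h^H\mathbf w|^2/\gamma_b$. The triangle and Cauchy–Schwarz inequalities then yield

$$
\|\mathbf w'\|^2\le\kappa p_0,\qquad\operatorname{Tr}\mathbf V\le(\kappa+\gamma_e)p_0,\qquad\kappa:=\frac{\gamma_b+\gamma_e^2}{\gamma_b-\gamma_e}.
$$

With $\beta=\operatorname{Tr}\mathbf V/\gamma_e$, we have $\mathbf w'\mathbf w'^H-\gamma_e\beta\boldsymbol\Pi\preceq\mathbf Q$, so $(\mathbf w',\beta)$ satisfies the Eves' constraints in (20). This proves the following crude upper bound.

**Proposition 4** *For all channels and all $\gamma_b>\gamma_e>0$, the SOCP (20) is $C$-accurate with $C=\kappa+(N-1)(1+\kappa/\gamma_e)$.*

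## 5. DISCUSSIONS

For fixed targets and $M=N$, the best worst-case loss achievable by a polynomial-size SOCP lies between $\Omega(\log N/\log\log N)$ dB and $O(\log N)$ dB. The SDP of [1] loses nothing. All designs used in our lower bounds satisfy $\boldsymbol\Sigma\mathbf h=\mathbf 0$, so the bounds remain valid if the AN is confined to Bob's null space. The difficulty therefore comes from shaping the AN spatially.

The results concern a single conic program that serves all noise powers. They do not exclude fast algorithms, or sequences of SOCPs adapted to a given $\mathbf s$. The channels in Proposition 3 are constructed for the purpose, and we make no corresponding approximation claim for Rayleigh or ULA channels.

Three questions remain open here: whether block order $N-1$ always suffices for exactness, whether the $\log\log N$ factor can be removed, and what happens with fewer than $2N-3$ Eves. With four antennas, Proposition 2 rules out an exact SOCP for five Eves, but it does not cover the three Eves simulated in [1].
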